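\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qf}{\tilde q_f}
\newcommand{\qp}{\tilde q_p}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}[1]{\left[#1\right]_0^1}

\title{Can Competing ISPs Profit from the Right to Charge Content Providers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a fully covered Internet market with any number of Internet Service Providers (ISPs) and Content Providers (CPs), in which every ISP may sell a premium quality. ISPs first set access fees, not below cost, and then ask the CPs for confidential side-payments. CPs can steer End-Users (EUs) away from an ISP by lowering their quality on it. For separable content, passive beliefs and stated tie-breaking rules, we obtain the unique pure outcome of the side-payment stage in closed form. For independent log-concave preferences over ISPs, we prove that 1) an equilibrium exists, possibly with mixed access fees, and every equilibrium benefits all EUs and harms no CP, and 2) in every symmetric equilibrium of a symmetric market, ISPs earn more than under neutrality if and only if the side-payments at equal access fees exceed their entire neutral profit, in which case they sell access at cost. In the symmetric Hotelling market, the right to charge can cost ISPs arbitrarily close to three quarters of their profit. In asymmetric logit markets, at pure equilibria with positive margins, an ISP loses whenever its share is at most $2\nu-\nu^2$, where $\nu$ is the smallest share. If all shares at such an equilibrium are small, total ISP profit falls, and the share needed to gain is asymptotically twice the Herfindahl index.
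\end{abstract}

\section{Introduction}

\subsection{Motivation}
Net-neutrality rules forbid Internet Service Providers (ISPs) to charge Content Providers (CPs) for better delivery. Both sides of the debate usually presume that lifting these rules would enrich the ISPs. They disagree on whether the money would finance networks or merely tax content.

Lotfi, Sarkar and Kesidis \cite{LSK} examined this presumption in a model with two distinctive features. Side-payments are set after the access fees, and the CP can degrade or withdraw its content on an ISP in order to move End-Users (EUs) elsewhere. Their market has one CP, one non-neutral ISP, and one ISP that is neutral by assumption. They show that the CP gains nothing, and find numerically that the non-neutral ISP usually gains. They leave open how the stakeholders fare when there are many ISPs and CPs.

A repeal of neutrality, however, frees all ISPs at once. An ISP that gains as the only seller of premium quality need not gain when its rivals may sell it too. We therefore ask what the right to charge is worth when every ISP has it. We show that, under standard conditions on demand, it is often worth less than nothing. The cause is the combination of the two features above.

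\subsection{Model and Formulation}
We consider $m\ge2$ ISPs and $\ell\ge1$ CPs. As in \cite{LSK}, every EU subscribes to one ISP, premium quality is costless to provide, and the decisions are taken in the order: access fees, side-payments, qualities, subscriptions. The EUs' innate preferences for ISPs have a general distribution. Their tastes for content may also differ, independently of those preferences. Content is separable: utilities add over CPs, and a CP's revenue from an EU depends only on its own quality.

Access may not be sold below cost. Offers of side-payments are confidential, and CPs hold passive beliefs about the offers made to others. Access fees may be randomized, and all later moves are pure. These assumptions, and two tie-breaking rules, are in force throughout.

\subsection{Analytical Results}
We first solve the market for side-payments, without any shape restriction on preferences (Theorem~\ref{thm:side}). No ISP stays neutral, and every CP buys from every ISP. An ISP can charge a CP only for those subscribers who would stay with the ISP if the CP downgraded its content there.

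We then consider \emph{regular} markets, which include all markets with independent log-concave preferences, and the Hotelling market of \cite{LSK}. In every equilibrium of such a market, all EUs gain and no CP loses. If the revenue that premium quality creates per EU is at most the smallest neutral access margin, then the ISPs cannot all gain (Theorem~\ref{thm:all}).

Our main result is an exact criterion for symmetric regular markets (Theorem~\ref{thm:main}). In every symmetric equilibrium, \emph{the ISPs gain if and only if the side-payments at equal access fees exceed their entire neutral profit}. In that case they sell access at cost. As long as they keep any margin on access, the side-payments are fully competed away, and under a mild strictness condition more than fully. For smooth markets and symmetric pure equilibria, we also find the exact condition on the tail of the preferences under which this conclusion holds (Theorem~\ref{thm:tail}).

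Finally, we measure the loss and allow unequal ISPs. In the Hotelling market, both ISPs lose at every pure equilibrium with positive margins and side-payments, however unequal they are. With equal ISPs the loss can approach, but not exceed, three quarters of the neutral profit (Theorem~\ref{thm:hot}). In logit markets, at pure equilibria with positive margins, an ISP can gain only if its share exceeds $2\nu-\nu^2$, where $\nu$ is the smallest share. When all shares are small, the industry as a whole loses, and the share needed to gain is asymptotically twice the Herfindahl index (Theorem~\ref{thm:logit}).

\subsection{Related Works}
The earlier work closest to ours falls into two groups: (a) models in which side-payments can hurt their recipients, and (b) the general theory of platform competition.

In group (a), Altman, Caron and Kesidis \cite{ACK} found a ``paradox of side payments'' under linear demand and usage-based prices, with the side-payment fixed by a regulator. Bourreau, Kourandi and Valletti \cite{BKV} showed, for a Hotelling duopoly with a continuum of CPs, that paid priority can intensify competition enough to harm the platforms. Vyavahare, Manjunath and Nair \cite{VMN} found prisoner's dilemmas between two ISPs that sell sponsored data. Parameters at which a lone non-neutral ISP loses are given in \cite{LSK}. These works exhibit losses under particular functional forms. We let ISPs choose the side-payments, let CPs steer, and determine the sign of the effect for a nonparametric class of markets with any number of firms, including mixed equilibria. We do not consider an ISP that is bound to stay neutral, as in \cite{LSK,MM}, or exclusive contracts, as in \cite{KKV}.

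In group (b), it is well known that platforms in a covered market return a constant side revenue per subscriber to their subscribers, an instance of the waterbed effect \cite{Armstrong,GPV}. It is also known that network effects, which act as increasing returns, sharpen price competition \cite{Armstrong,TZ}. Our contribution is to show that steering by CPs creates such increasing returns under log-concave preferences, although the equilibrium content is identical on all ISPs.

We borrow several ideas. Pricing at incremental value appears in \cite{AFK,BNP}, and passive beliefs are standard \cite{McS}. The properties of demand in Lemma~\ref{lem:reg} and of the benchmark in Lemma~\ref{lem:bench} are essentially known \cite{CN,Quint}, and we prove them for completeness. Our use of the highest fees in the supports of a mixed equilibrium is in the spirit of \cite{MR}.

\subsection{Organization of the Paper}
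Section~\ref{sec:model} defines the game, and Section~\ref{sec:eq} solves it backward. Section~\ref{sec:bench} describes the neutral benchmark. Section~\ref{sec:profit} compares the two regimes and contains the main results. Section~\ref{sec:future} discusses the assumptions. All proofs are in the appendices.

\section{Model and Formulation}\label{sec:model}
There are $m\ge2$ ISPs, indexed by $i$ and $j$, $\ell\ge1$ CPs, indexed by $k$, and a unit mass of EUs. We write $e_i$ for the $i$th unit vector of $\mathbb R^m$ and $\one$ for the vector of ones.

\subsection{Internet Service Providers (ISPs)}
Serving an EU costs $c$. ISP $i$ charges an access fee $c+x_i$, and we call $x_i\in[0,X]$ its \emph{margin}. The cap $X$ is large, as made precise in Section~\ref{sec:bench}.

Each ISP carries the qualities $0$ and $\qf>0$ for free. It also offers CP $k$ the premium quality $\qp>\qf$ for a total side-payment $s_{ik}\in\mathbb R\cup\{\infty\}$. It can stay neutral by asking $\infty$ of all CPs. Its payoff is $x_i$ times its mass of subscribers, plus the side-payments it collects.

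\subsection{Content Providers (CPs)}
CP $k$ chooses a quality $q_{ik}\in\{0,\qf,\qp\}$ on each ISP $i$, and pays $s_{ik}$ if $q_{ik}=\qp$. Each EU has a content type $\theta$ from a finite set. At quality $q$, such an EU obtains utility $u_k(\theta,q)$ from CP $k$ and brings it revenue $r_k(\theta,q)$. Both functions are nondecreasing in $q$, and strictly larger at $\qp$ than at $\qf$. Let
\[
a_k(\theta,q)=r_k(\theta,\qp)-r_k(\theta,q),\qquad b_k(\theta,q)=u_k(\theta,\qp)-u_k(\theta,q)
\]
be the revenue and the utility lost by a downgrade to $q$. We call these data the \emph{content market}. The revenue per EU that premium quality creates is
\[
A=\sum_k\E\,a_k(\theta,\qf).
\]

\subsection{End-Users (EUs)}
An EU has innate preferences $\varepsilon\in\mathbb R^m$, independent of $\theta$. It joins the ISP that maximizes
\[
\varepsilon_i-c-x_i+\sum_k u_k(\theta,q_{ik}).
\]
We assume that $\varepsilon_i-\varepsilon_j$ has no atoms for $i\ne j$, and that each ISP is the favorite of a positive mass of EUs. The market is \emph{symmetric} if the distribution of $\varepsilon$ is invariant under permutations. Two examples will recur.
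\begin{itemize}
\item The \emph{Hotelling market} is that of \cite{LSK}, with any number of CPs. Here $m=2$ and $\varepsilon=(-t_1y,-t_2(1-y))$, where $y$ is uniform on $[0,1]$ and $t_1,t_2>0$. There is one content type, $u_k=\kappa_{u,k}q$ and $r_k=\kappa_{ad,k}q$.
\item In a \emph{logit market}, the variables $\varepsilon_i-v_i$ are independent standard Gumbel variables, for some constants $v_i$. This fixes the unit of money. The content market is arbitrary.
\end{itemize}

\subsection{Formulation}
The game has four stages.
\begin{enumerate}
\item The ISPs simultaneously choose their margins $x$, possibly at random. The realized margins become public.
\item The ISPs simultaneously choose their offers $s_{ik}$. Each CP sees only the offers made to it.
\item The CPs simultaneously choose their qualities.
\item The EUs see all access fees and qualities, and subscribe.
\end{enumerate}

\begin{definition}
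A \emph{continuation equilibrium} at $x$ consists of pure offers, and a pure response of each CP to every vector of offers it might receive, with two properties. Each response is optimal when the other CPs choose their equilibrium qualities (passive beliefs). No ISP gains by changing any number of its offers. An \emph{equilibrium} consists of a continuation equilibrium at every $x$ and a Nash equilibrium, possibly mixed, of the resulting game in margins. Ties are broken by Assumptions~\ref{as:cp} and~\ref{as:isp} below.
\end{definition}

With one CP nothing is hidden, and this is a Sub-game Perfect Nash Equilibrium, the concept used in \cite{LSK}. An equilibrium is \emph{symmetric} if all margins have the same distribution, and \emph{pure} if they are not random.

\section{The Equilibrium}\label{sec:eq}

\subsection{Stage 4: EUs choose their ISPs}
For $x\in\mathbb R^m$, let
\[
n_i(x)=\Pr(\varepsilon_i-x_i\ge\varepsilon_j-x_j\text{ for all }j).
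\]
This is the share of ISP $i$ when all ISPs carry the same content. The shares are continuous and sum to one. Also, $n_i$ is nonincreasing in $x_i$, nondecreasing in the other margins, and unchanged when a constant is added to all margins. A downgrade acts like a higher fee, so in general the share of ISP $i$ among EUs of type $\theta$ is
\begin{equation}\label{eq:share}
n_i\Big(x+\sum_{j,k}b_k(\theta,q_{jk})e_j\Big).
\end{equation}

We say that ISP $i$ is \emph{weaker} at $x$ than at $x'$ if $x_i-x_i'\ge x_j-x_j'$ for all $j$. In that case $n_i(x)\le n_i(x')$.

\begin{definition}
The market is \emph{regular} if each $n_i$ is differentiable in $x_i$ wherever $0<n_i<1$, and
\begin{equation}\label{eq:reg}
n_i(x-\delta e_i)\,n_i(x')\ \ge\ n_i(x'-\delta e_i)\,n_i(x)
\end{equation}
whenever $\delta>0$ and $i$ is weaker at $x$ than at $x'$. Where $0<n_i<1$, let $h_i=-\partial\log n_i/\partial x_i$. A regular market is \emph{strictly regular} if $h_i$ is strictly increasing in $x_i$.
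\end{definition}

Condition \eqref{eq:reg} says that a given fee cut raises an ISP's share by a larger percentage when the ISP is weaker.

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item The market is regular if the $\varepsilon_i$ are independent with log-concave densities, or if $m=2$ and $\varepsilon_1-\varepsilon_2$ has a log-concave density. Hotelling and logit markets are strictly regular.
\item In a regular market, $n_i$ is log-concave in $x_i$. Wherever $h_i$ is defined, it is positive, and $h_i(x)\ge h_i(x')$ if $i$ is weaker at $x$ than at $x'$.
\end{enumerate}
\end{lemma}

The rest of this section does not use regularity.

\subsection{Stage 3: CPs choose their qualities}
\begin{assumption}\label{as:cp}
A CP does not choose an optimal vector of qualities if a different optimal vector has at least the same quality on every ISP.
\end{assumption}

Define the thresholds
\begin{equation}\label{eq:tau}
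\tau_{ik}(x)=\min_{q\in\{0,\qf\}}\E\big[a_k(\theta,q)\,n_i\big(x+b_k(\theta,q)e_i\big)\big].
\end{equation}
Thus $\tau_{ik}$ is the revenue that CP $k$ loses by refusing ISP $i$ alone, when all other qualities are premium. EUs who react by leaving ISP $i$ cost the CP nothing, since they receive premium quality elsewhere. The CP chooses between the free quality, which loses less on each EU who stays, and withdrawal, which makes fewer of them stay.

\begin{lemma}\label{lem:cp}
Suppose that CP $k$ expects all other CPs to choose $\qp$ on all ISPs, and that $s_{jk}\le\tau_{jk}(x)$ for all $j\ne i$. Then it buys from every $j\neq i$, and it buys from $i$ if and only if $s_{ik}\le\tau_{ik}(x)$.
\end{lemma}

\subsection{Stage 2: ISPs choose the side-payments}
\begin{assumption}\label{as:isp}
Among its optimal vectors of offers, an ISP chooses one that the largest number of CPs accept.
\end{assumption}

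This tie is broken the opposite way in \cite{LSK}. The rule matters only when an ISP can have no subscribers. It is not needed if all shares are positive at all fees, as in logit markets.

\begin{theorem}\label{thm:side}
At every $x\in[0,X]^m$ a continuation equilibrium exists, and its outcome is unique: $q_{ik}=\qp$ and $s_{ik}=\tau_{ik}(x)$ for all $i$ and $k$.
\end{theorem}

Hence no ISP stays neutral voluntarily, and the Internet does not fragment. No content is degraded in equilibrium, but the option to degrade determines all side-payments.

\subsection{Stage 1: ISPs choose the access fees}
By Theorem~\ref{thm:side}, the payoff of ISP $i$ at the margins $x$ is
\begin{equation}\label{eq:payoff}
x_i\,n_i(x)+R_i(x),\qquad\text{where } R_i(x)=\sum_k\tau_{ik}(x).
\end{equation}
Note that $0\le R_i\le An_i$. This payoff need not be quasi-concave, which is why we allow mixed fees.

\begin{theorem}\label{thm:exist}
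An equilibrium exists. A symmetric market has a symmetric equilibrium. In every equilibrium, each ISP has a positive expected payoff.
\end{theorem}

We write $\pi_i$ for the expected equilibrium payoff of ISP $i$.

\section{Benchmark: All ISPs are Neutral}\label{sec:bench}
Suppose that only the free qualities are available. Whatever the other CPs do, choosing $\qf$ on all ISPs gives a CP its largest possible revenue, $\E\,r_k(\theta,\qf)$. By Assumption~\ref{as:cp} every CP does so. The payoff of ISP $i$ is then $x_in_i(x)$.

In regular markets we take $X>\max_j1/h_j(0)$.

\begin{lemma}\label{lem:bench}
In a regular market, the benchmark has a unique pure equilibrium $x^0$. For all $i$, it satisfies $0<n_i(x^0)<1$ and
\begin{equation}\label{eq:bench}
x_i^0=1/h_i(x^0)\le\max_j1/h_j(0).
\end{equation}
\end{lemma}

We write $n_i^0=n_i(x^0)$ and $\pi_i^0=x_i^0n_i^0$. These quantities would be the same if neutrality meant that all content is carried at premium quality for free. Our comparisons of ISP payoffs therefore measure the value of the right to charge.

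\section{Profits of Entities Due to Non-Neutrality}\label{sec:profit}

\subsection{General Markets}
\begin{theorem}\label{thm:all}
In every equilibrium of a regular market, the following hold.
\begin{enumerate}
\item With probability one, $x_i\le x_i^0$ for all $i$. Every EU is strictly better off than in the benchmark.
\item Every CP earns at least its benchmark payoff, and strictly more whenever at least two ISPs have subscribers.
\item There is an ISP $i$ such that either $\pi_i\le\pi_i^0$, or $x_i=0$ with probability one and $\pi_i\le R_i(x^0)$.
\item If $A\le\min_jx_j^0$, then $\pi_i\le\pi_i^0$ for some $i$. If, in addition, the market is strictly regular and all shares are positive at all fees, then $\pi_i<\pi_i^0$ for some $i$.
\end{enumerate}
\end{theorem}

\subsection{Symmetric Markets: An Exact Criterion}
In a symmetric market, let $D(z)=n_1(-ze_1)$ be the share of an ISP that undercuts the common fee of its rivals by $z$. In the regular case each ISP has the benchmark margin $D(0)/D'(0)$ and the benchmark payoff $\pi^0=D(0)^2/D'(0)$. At equal access fees, each ISP collects the side-payments
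\[
R^0=\sum_k\min_{q\in\{0,\qf\}}\E\big[a_k(\theta,q)\,D(-b_k(\theta,q))\big].
\]

\begin{theorem}\label{thm:main}
Consider any symmetric equilibrium, pure or mixed, of a symmetric regular market.
\begin{enumerate}
\item If $R^0>\pi^0$, then access is sold at cost with probability one, and each ISP earns $R^0$.
\item If $R^0\le\pi^0$, then each ISP earns at most $\pi^0$.
\item If $0<R^0<\pi^0$ and the market is strictly regular, then each ISP earns strictly less than $\pi^0$.
\end{enumerate}
\end{theorem}

The reason for the loss can be read from \eqref{eq:tau}. An ISP is paid only for its loyal subscribers, those who would stay after a downgrade. By \eqref{eq:reg}, a fee cut raises their number by a larger percentage than it raises the number of all subscribers. The marginal subscriber thus brings more side revenue than the average one. Competition lowers the access fee of every subscriber by the marginal amount, while the ISP collects only the average amount. Only the ban on pricing below cost can stop this.

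\begin{remark}
That ban does not cause the loss. Suppose it is removed, and consider an equilibrium in which all margins are nonnegative with probability one. Its margins form an equilibrium of our game, so Theorems~\ref{thm:all} and~\ref{thm:main} apply to it.
\end{remark}

The next theorem drops regularity. It identifies the part of that assumption which is responsible for the result.

\begin{theorem}\label{thm:tail}
Consider symmetric preferences for which $D$ has a Lipschitz derivative and $D'(0)>0$. Let $\mu=D(0)/D'(0)<X$ and $\pi^0=\mu D(0)$. Suppose that the common margin $\mu$ is a nondegenerate equilibrium of the benchmark: for some $\zeta>0$,
\begin{equation}\label{eq:nondeg}
(\mu-z)D(z)\le\pi^0-\zeta\min(z^2,1)\quad\text{for all }z\in\mathbb R.
\end{equation}
Then the following are equivalent.
\begin{enumerate}
\item For every content market, each ISP earns at most $\pi^0$ in every symmetric pure equilibrium with a positive margin.
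\item $D'(-b)D(0)\ge D'(0)D(-b)$ for all $b>0$.
\end{enumerate}
\end{theorem}

For example, the duopoly with $D(-b)=\frac12(1+b)^{-2}$ for $b\ge0$ satisfies the hypotheses and violates condition 2). ISPs whose subscribers have such heavy-tailed loyalty can gain while keeping a positive margin.

\subsection{The Hotelling Market: The Size of the Loss}
Let $T=t_1+t_2$ and $\Delta=\qp-\qf$. The benchmark margins are $x_1^0=(t_1+2t_2)/3$ and $x_2^0=(2t_1+t_2)/3$, and $A=\Delta\sum_k\kappa_{ad,k}$. Define
\[
\Lambda=\frac{\Delta^2}{T}\sum_k\kappa_{u,k}\kappa_{ad,k}.
\]

\begin{theorem}\label{thm:hot}
In the Hotelling market, the following hold.
\begin{enumerate}
\item In every pure equilibrium in which all margins and all side-payments are positive, $\pi_i\le\pi_i^0-\Lambda$ for both ISPs.
\item Suppose that $2A\le x_i^0$ and $\kappa_{u,k}(2\qp-\qf)\le x_i^0$ for all $i$ and $k$. Then $x=x^0-A\one$ is an equilibrium. In it each ISP loses exactly $\Lambda$, and the CPs together gain exactly $2\Lambda$.
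\item Let $t_1=t_2=t$. In every equilibrium, $\pi_i\ge\pi^0/4$. If there is one CP and $\kappa_u\qp=t$, then in every symmetric equilibrium
\[
\pi_i\le\frac{\pi^0}{4}\Big(1+\frac tA\Big)^2.
\]
\end{enumerate}
\end{theorem}

In part 2) the CPs pay the ISPs, yet the net effect on the firms is a transfer from the ISPs to the CPs. For instance, take $\kappa_u=0.5$, $\kappa_{ad}=1$, $\qf=1$ and $\qp=1.5$, values used in \cite{LSK}, and let $t_1=t_2=1$. Each ISP collects a side-payment of $3/16$, and its payoff falls from $8/16$ to $7/16$. In part 3), the ISPs' payoff tends to its lowest possible level as advertising becomes arbitrarily lucrative.

\subsection{Logit Markets: Which ISPs Gain?}
For a pure equilibrium with shares $n_i$, let $\nu=\min_in_i$ and $\eta=\max_in_i$. Let $H=\sum_in_i^2$ be the Herfindahl index.

\begin{theorem}\label{thm:logit}
In a logit market, the following hold.
\begin{enumerate}
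\item If $\sum_k\E\,a_k(\theta,0)\le1$, then a pure equilibrium exists, and every pure equilibrium has positive margins.
\item In every pure equilibrium with positive margins, each ISP with $n_i\le2\nu-\nu^2$ has $\pi_i<\pi_i^0$.
\item There are $\Gamma,\eta_0>0$ such that, in every pure equilibrium with positive margins and $\eta<\eta_0$,
\begin{equation}\label{eq:hhi}
\pi_i-\pi_i^0=\Gamma n_i\big[n_i-2H+O\big(\eta(n_i+H)\big)\big]\quad\text{for all }i.
\end{equation}
Consequently, total ISP profit changes by $-\Gamma H(1+O(\eta))$, and the ISPs that gain serve at most a fraction $\frac12+O(\eta)$ of the EUs. Here $\Gamma$, $\eta_0$ and the implied constants depend only on the content market.
\end{enumerate}
\end{theorem}

By part 2), a duopolist in such an equilibrium loses unless its share exceeds $(\sqrt5-1)/2\approx62\%$. With equilibrium shares of $40\%$, $35\%$ and $25\%$, all three ISPs lose. The factor $2$ cannot be increased. Under the condition of part 1), for any $\lambda>2$, an ISP about $\lambda$ times as large as each of sufficiently many equal rivals does gain (Appendix~\ref{app:logit}).

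\subsection{Whom Does Regulation Protect?}
In the markets of Theorems~\ref{thm:main}-3 and~\ref{thm:hot}-1, a ban on side-payments protects the ISPs. They cannot obtain this protection by individual restraint, since each of them sells premium quality once the access fees are set (Theorem~\ref{thm:side}). In these markets the side-payments cannot finance investment, because the ISPs are left with less than before. In the logit equilibria of Theorem~\ref{thm:logit}-2, the smallest ISP always prefers the ban, and only sufficiently larger ISPs can prefer its repeal.

\section{Generalization and Future Research}\label{sec:future}
Separability can be partly relaxed to let CPs compete. Let an EU's utility from content be any increasing function of all the qualities on its ISP. Let $r_k$ depend on all these qualities and increase in that of CP $k$. Define $a_k$ and $b_k$ by downgrading CP $k$ alone from the all-premium profile. The proof of Lemma~\ref{lem:cp}, and Parts A and C of the proof of Theorem~\ref{thm:side}, apply unchanged. So the outcome of Theorem~\ref{thm:side} remains a continuation equilibrium, and it is the only one in which all qualities are premium. Our conclusions on access fees and ISP payoffs hold for the equilibria that use it, compared with the benchmark in which all qualities are $\qf$. We have not ruled out fragmented equilibria in this setting.

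Other assumptions are used in an essential way. If lump-sum side-payments were fixed before the access fees, a fee cut would not raise them, and our mechanism would be absent. If EUs could stay unconnected, lower fees would enlarge the market, and ISPs could retain part of the side revenue. With several CPs and public offers, the CPs face a coordination problem, and our proof of uniqueness does not apply. The gains of EUs and CPs also rely on premium service leaving the free quality intact. Finally, for asymmetric equilibria of general regular markets we have only Theorem~\ref{thm:all}. Deciding which ISPs gain in all such equilibria remains open.

\begin{thebibliography}{99}
\bibitem{LSK} M. H. Lotfi, S. Sarkar, and G. Kesidis, ``Is non-neutrality profitable for the stakeholders of the Internet market?'' arXiv:1611.10191; Part II, arXiv:1711.08961.
\bibitem{ACK} E. Altman, S. Caron, and G. Kesidis, ``Application neutrality and a paradox of side payments,'' arXiv:1008.2267, 2010.
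\bibitem{BKV} M. Bourreau, F. Kourandi, and T. Valletti, ``Net neutrality with competing Internet platforms,'' \emph{J. Industrial Economics}, vol. 63, 2015.
\bibitem{VMN} P. Vyavahare, D. Manjunath, and J. Nair, ``Sponsored data with ISP competition,'' arXiv:1906.00581, 2019.
\bibitem{MM} R. T. B. Ma and V. Misra, ``The public option: A non-regulatory alternative to network neutrality,'' arXiv:1106.3242, 2011.
\bibitem{KKV} F. Kourandi, J. Kr\"amer, and T. Valletti, ``Net neutrality, exclusivity contracts, and Internet fragmentation,'' \emph{Information Systems Research}, vol. 26, 2015.
\bibitem{Armstrong} M. Armstrong, ``Competition in two-sided markets,'' \emph{RAND J. Economics}, vol. 37, 2006.
\bibitem{GPV} S. Greenstein, M. Peitz, and T. Valletti, ``Net neutrality: A fast lane to understanding the trade-offs,'' \emph{J. Economic Perspectives}, vol. 30, 2016.
\bibitem{TZ} G. Tan and J. Zhou, ``The effects of competition and entry in multi-sided markets,'' \emph{Review of Economic Studies}, vol. 88, 2021.
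\bibitem{AFK} S. P. Anderson, \O. Foros, and H. J. Kind, ``Competition for advertisers and for viewers in media markets,'' \emph{Economic Journal}, vol. 128, 2018.
\bibitem{BNP} M. Babaioff, N. Nisan, and R. Paes Leme, ``Price competition in online combinatorial markets,'' in \emph{Proc. WWW}, 2014.
\bibitem{McS} R. P. McAfee and M. Schwartz, ``Opportunism in multilateral vertical contracting: Nondiscrimination, exclusivity, and uniformity,'' \emph{American Economic Review}, vol. 84, 1994.
\bibitem{CN} A. Caplin and B. Nalebuff, ``Aggregation and imperfect competition: On the existence of equilibrium,'' \emph{Econometrica}, vol. 59, 1991.
\bibitem{Quint} D. Quint, ``Imperfect competition with complements and substitutes,'' \emph{J. Economic Theory}, vol. 152, 2014.
\bibitem{MR} P. Milgrom and J. Roberts, ``Rationalizability, learning, and equilibrium in games with strategic complementarities,'' \emph{Econometrica}, vol. 58, 1990.
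\bibitem{KR} S. Karlin and Y. Rinott, ``Classes of orderings of measures and related correlation inequalities. I,'' \emph{J. Multivariate Analysis}, vol. 10, 1980.
\bibitem{Glicksberg} I. L. Glicksberg, ``A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points,'' \emph{Proc. American Mathematical Society}, vol. 3, 1952.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:reg} - Stage 4}
\begin{proof}
\textbf{Part 1:} A function $f\ge0$ is log-supermodular if $f(y\vee y')f(y\wedge y')\ge f(y)f(y')$ for all $y,y'$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. This property is preserved by products, and by integrating out a variable \cite{KR}.

Let the $\varepsilon_j$ be independent with log-concave densities $f_j$. Their distribution functions $F_j$ are then log-concave, and
\[
n_i(x)=\int f_i(x_i-y)\prod_{j\ne i}F_j(x_j-y)\,dy.
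\]
A log-concave function of $x_j-y$ is log-supermodular in $(x_j,y)$. Hence $n_i$ is log-supermodular. If $i$ is weaker at $x$ than at $x'$, we may translate $x$ so that $x_i=x_i'$ and $x\le x'$. The maximum and minimum of $x$ and $x'-\delta e_i$ are then $x'$ and $x-\delta e_i$, which gives \eqref{eq:reg}. The density of $\varepsilon_i-\max_{j\ne i}(\varepsilon_j-x_j)$ is a convolution of the bounded function $f_i$ with an integrable function. It is therefore continuous, and $n_i$ is differentiable in $x_i$.

If $m=2$ and the difference of the preferences has a log-concave density, then $n_i=F(x_j-x_i)$ for a log-concave distribution function $F$. This gives \eqref{eq:reg}. The density is continuous in the interior of its support, which gives differentiability.

In the Hotelling market $h_i=1/((t_1+t_2)n_i)$, and in a logit market $h_i=1-n_i$. Both are strictly increasing in $x_i$.

\textbf{Part 2:} Taking $x=x'+\delta e_i$ in \eqref{eq:reg} gives $n_i(x')^2\ge n_i(x'-\delta e_i)n_i(x'+\delta e_i)$. With continuity, this yields log-concavity. If $h_i=0$ at some point, that point maximizes $n_i$ over $x_i$. This is impossible when $n_i<1$, since $n_i\to1$ as $x_i\to-\infty$. The last claim follows by differentiating \eqref{eq:reg} at $\delta=0$.
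\end{proof}

\section{Proofs of Lemma~\ref{lem:cp} and Theorem~\ref{thm:side} - Stages 3 and 2}
The payoff of CP $k$ is $\E\,r_k(\theta,\qp)$ minus a sum of \emph{costs}, one for each ISP. The cost on ISP $j$ is $s_{jk}$ if $q_{jk}=\qp$. Otherwise it is the expectation of $a_k(\theta,q_{jk})$ times the share \eqref{eq:share} of ISP $j$.

\begin{proof}[Proof of Lemma~\ref{lem:cp}]
Take any choice of CP $k$. Downgrades on other ISPs can only raise the share of ISP $j$. So if $q_{jk}<\qp$, the cost on $j$ is at least $\tau_{jk}(x)$.

Now raise the quality to $\qp$ on all $j\ne i$. The cost on each such $j$ becomes $s_{jk}$, which is no larger than before. The cost on $i$ does not rise, since the share of $i$ does not rise. By Assumption~\ref{as:cp}, the CP buys from all $j\ne i$. It then chooses between the costs $s_{ik}$ and $\tau_{ik}(x)$ on ISP $i$, and Assumption~\ref{as:cp} resolves a tie in favor of buying.
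\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:side}]
In Part A we prove existence. In Parts B and C we determine the qualities and the side-payments in any continuation equilibrium.

\textbf{Part A:} Let $s_{ik}=\tau_{ik}(x)$ for all $i,k$. Let each CP respond optimally, subject to Assumption~\ref{as:cp}, expecting the others to buy everywhere. By Lemma~\ref{lem:cp}, all offers are accepted.

Suppose that ISP $i$ changes its offers. By Lemma~\ref{lem:cp}, each CP $k$ still buys from all other ISPs, and pays $i$ at most $\tau_{ik}(x)$. The share of $i$ does not rise. Since $x_i\ge0$, the deviation is not profitable. Assumption~\ref{as:isp} holds because all CPs buy.

\textbf{Part B:} Suppose that in some continuation equilibrium CP $k$ does not buy from every ISP. Let $i$ be an ISP on which its quality is lowest, so that $q_{ik}<\qp$. Let $i$ change its offer to $k$ to zero and keep its other offers. The other CPs see no change.

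The new response $q'$ of CP $k$ has $q'_i=\qp$. Otherwise, raising $q'_i$ to $\qp$ would make the cost on $i$ zero. It would not raise the share of any other ISP, and hence would not raise any other cost. This would contradict Assumption~\ref{as:cp}.

Fix $\theta$, and let $y=x+\sum_j\sum_{k'\ne k}b_{k'}(\theta,q_{jk'})e_j$. Before the deviation, the utility loss $b_k$ is largest on ISP $i$, so the share of $i$ in type $\theta$ is at most $n_i(y)$. After the deviation this loss is zero on $i$, so the share is at least $n_i(y)$. ISP $i$ collects the same side-payments as before. Its payoff therefore does not fall, and one more CP accepts its offer. This contradicts either optimality or Assumption~\ref{as:isp}.

If all shares are positive at all fees, the cost of not buying from $i$ is positive for each of the finitely many choices of the CP. A small positive offer is then accepted, and the deviation is strictly profitable. So Assumption~\ref{as:isp} is not needed in that case.

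\textbf{Part C:} Suppose that all qualities are premium. Then $s_{ik}\le\tau_{ik}(x)$ for all $i,k$, since CP $k$ could refuse ISP $i$ alone. If one of these inequalities were strict, ISP $i$ could raise that offer to $\tau_{ik}(x)$. By Lemma~\ref{lem:cp} no quality would change, and the ISP would gain.
\end{proof}

\section{Proofs of Theorem~\ref{thm:exist} and Lemma~\ref{lem:bench}}
We use Glicksberg's fixed point theorem \cite{Glicksberg}: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
The payoffs \eqref{eq:payoff} are continuous on $[0,X]^m$. Apply the fixed point theorem to the mixed best responses, with the weak topology. In a symmetric market, apply it to the best responses of one ISP to a distribution used by all its rivals.

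Choose $\delta\in(0,X]$ with $n_i(\delta e_i)>0$. The rivals' margins are nonnegative, so the margin $\delta$ guarantees ISP $i$ at least $\delta n_i(\delta e_i)>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bench}]
The payoff $x_in_i(x)$ is continuous, and it is log-concave, hence quasi-concave, in $x_i$. The fixed point theorem gives a pure equilibrium.

In any pure equilibrium $x$ all payoffs are positive, as above. So $x_i>0$ and $0<n_i(x)<1$. A small fee cut is unprofitable, so $x_ih_i(x)\le1$. An ISP $j$ with the largest margin is weaker at $x$ than at $0$. Hence $x_j\le1/h_j(0)<X$. All margins are therefore interior, and \eqref{eq:bench} follows.

Suppose that $x$ and $x'$ are distinct pure equilibria. After exchanging them if necessary, $\max_i(x_i-x_i')>0$. A maximizing ISP $i$ is weaker at $x$, so $1=x_ih_i(x)>x_i'h_i(x')=1$, a contradiction.
\end{proof}

\section{Proofs of Theorems~\ref{thm:all} and~\ref{thm:main}}
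Both theorems follow from the next lemma. Fix an equilibrium of a regular market, and let $\bar x_j$ be the largest point in the support of the margin of ISP $j$.

\begin{lemma}\label{lem:key}
Let $i$ maximize $\bar x_i-x_i^0$. Let $N$ and $S$ be the expectations of $n_i$ and $R_i$ when ISP $i$ plays $\bar x_i$ against the equilibrium strategies of its rivals. Then
\[
\pi_i=\bar x_iN+S,\qquad 0<N\le n_i^0,\qquad S\le R_i(x^0).
\]
If $\bar x_i>0$, then $\pi_i\le x_i^0N\le\pi_i^0$. If, in addition, the market is strictly regular and $S>0$, then $\pi_i<\pi_i^0$.
\end{lemma}

\begin{proof}
Payoffs are continuous, so every point of the support is a best response. Thus $\pi_i=\bar x_iN+S$. Since $\pi_i>0$ and $S\le AN$, we have $N>0$.

Let $x$ satisfy $x_i=\bar x_i$ and $x_j\le\bar x_j$ for $j\ne i$. By the choice of $i$, ISP $i$ is weaker at $x$ than at $x^0$. Hence
\begin{equation}\label{eq:weaker}
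i\text{ is weaker at }x+be_i\text{ than at }x^0+b'e_i\quad\text{whenever }b\ge b'.
\end{equation}
Taking $b=b'$ gives $n_i(x)\le n_i^0$ and $R_i(x)\le R_i(x^0)$. The upper bounds on $N$ and $S$ follow.

Now let $\bar x_i>0$. There are finitely many types and CPs, so we can choose $\beta>0$ such that $n_i(x^0+\beta e_i)>0$ and $\beta\le b_k(\theta,q)$ for all $k$, $\theta$ and $q<\qp$. For $b'\in\{0,\beta\}$ and $\delta\ge0$, let
\[
G_{b'}(\delta)=\frac{n_i(x^0+(b'-\delta)e_i)}{n_i(x^0+b'e_i)}.
\]
By \eqref{eq:reg} and \eqref{eq:weaker}, for every $x$ as above,
\[
n_i(x-\delta e_i)\ge G_0(\delta)\,n_i(x),\qquad
n_i(x+(b-\delta)e_i)\ge G_\beta(\delta)\,n_i(x+be_i)\quad\text{for all }b\ge\beta.
\]
The factor $G_\beta(\delta)$ depends on neither $b$ nor $x$. So the second inequality survives the expectation and the minimum in \eqref{eq:tau}, and the sum over CPs:
\[
R_i(x-\delta e_i)\ge G_\beta(\delta)R_i(x).
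\]
The deviation to $\bar x_i-\delta$ is not profitable. Therefore, for $0\le\delta\le\bar x_i$,
\[
\pi_i\ \ge\ (\bar x_i-\delta)G_0(\delta)N+G_\beta(\delta)S,
\]
with equality at $\delta=0$. The derivative of the right side at $0$ is thus nonpositive:
\[
\bar x_i\,h_i(x^0)N-N+h_i(x^0+\beta e_i)S\le0.
\]
Multiplying by $x_i^0=1/h_i(x^0)$ and using $\pi_i=\bar x_iN+S$, we obtain
\[
\pi_i\ \le\ x_i^0N-\Big(\frac{h_i(x^0+\beta e_i)}{h_i(x^0)}-1\Big)S.
\]
The bracket is nonnegative by Lemma~\ref{lem:reg}, and positive in a strictly regular market.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $i$ be as in Lemma~\ref{lem:key}.

\textbf{Part 1:} If $\bar x_i>0$, then $\bar x_iN\le\pi_i\le x_i^0N$, so $\bar x_i\le x_i^0$. This also holds if $\bar x_i=0$. By the choice of $i$, we get $\bar x_j\le x_j^0$ for all $j$. Every ISP thus offers strictly more utility from content than in the benchmark, at a fee that is no higher.

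\textbf{Part 2:} At the margins $x$, CP $k$ pays in total
\[
\sum_j\tau_{jk}(x)\le\E\Big[a_k(\theta,\qf)\sum_jn_j\big(x+b_k(\theta,\qf)e_j\big)\Big]\le\E\,a_k(\theta,\qf).
\]
The right side is the increase in its revenue over the benchmark. If some share $n_j(x)$ lies in $(0,1)$, the last inequality is strict, because $h_j(x)>0$.

\textbf{Part 3:} This is Lemma~\ref{lem:key}, in the cases $\bar x_i>0$ and $\bar x_i=0$.

\textbf{Part 4:} If $\bar x_i=0$, then $\pi_i\le R_i(x^0)<An_i^0\le\pi_i^0$, where the strict inequality uses $h_i(x^0)>0$. If $\bar x_i>0$, apply Lemma~\ref{lem:key}, noting that $S>0$ when all shares are positive at all fees.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The benchmark equilibrium is unique and hence symmetric. All supports have the same largest point $\bar x$, so Lemma~\ref{lem:key} applies to every ISP. Let $\pi$ be the common payoff. We have three facts.
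\begin{itemize}
\item If $\bar x=0$, then $\pi=R^0$.
\item If $\bar x>0$, then $\pi\le\pi^0$, by Lemma~\ref{lem:key}.
\item In all cases $\pi\ge R^0$. Indeed, an ISP can choose the margin $0$, and $R_i$ is nondecreasing in the margins of its rivals.
\end{itemize}
If $R^0>\pi^0$, the last two facts force $\bar x=0$, which proves part 1). The first two facts prove part 2).

For part 3), the case $\bar x=0$ is immediate. Let $\bar x>0$. The function $R_i$ is continuous and equals $R^0>0$ at $\bar x\one$. The rivals randomize independently, so with positive probability all their margins lie in any given neighborhood of $\bar x$. Hence $S>0$, and Lemma~\ref{lem:key} gives $\pi<\pi^0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tail}}
\begin{proof}
Theorem~\ref{thm:side} does not use regularity. So an ISP that undercuts a common margin $y$ by $z$ earns
\begin{equation}\label{eq:undercut}
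(y-z)D(z)+\sum_k\min_{q\in\{0,\qf\}}\E\big[a_k(\theta,q)D(z-b_k(\theta,q))\big].
\end{equation}

\textbf{2) implies 1):} Let $y>0$ be the margin in a symmetric pure equilibrium. The right derivative of \eqref{eq:undercut} at $z=0$ is nonpositive. It equals
\[
-D(0)+yD'(0)+\sum_k\E\big[a_k(\theta,q_k)D'(-b_k(\theta,q_k))\big]
\]
for some qualities $q_k$ that attain the minima at $z=0$. By 2), the sum is at least $R^0D'(0)/D(0)$. Hence the payoff $yD(0)+R^0$ is at most $D(0)^2/D'(0)=\pi^0$.

\textbf{1) implies 2):} Suppose that 2) fails at some $b>0$. Take one CP and one content type. For both free qualities, let the utility loss be $b$ and the revenue loss be a small $a>0$. Define
\[
g=D'(-b)/D'(0),\qquad \chi(z)=D(z-b)-gD(z),\qquad y=\mu-ag.
\]
Then \eqref{eq:undercut} equals $(\mu-z)D(z)+a\chi(z)$. The function $\chi$ is bounded, has a Lipschitz derivative, and satisfies $\chi'(0)=0$. So $\chi(z)\le\chi(0)+M\min(z^2,1)$ for some $M>0$.

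Choose $a\le\zeta/M$ small enough that $y>0$. By \eqref{eq:nondeg}, $z=0$ is a best response, so $y$ is the margin of a symmetric pure equilibrium. The payoff is $\pi^0+a\chi(0)$, and $\chi(0)>0$ because 2) fails at $b$. Thus 1) fails.
\end{proof}

In the example after the theorem, $D(z)=1-D(-z)$, so $D'(z)=(1+|z|)^{-3}$, $\mu=\frac12$ and $\pi^0=\frac14$. The left side of \eqref{eq:nondeg} equals $\frac14-z^2/(4(1+|z|)^2)$ for $z\le0$. It is at most $\frac14-z^2$ for $0\le z\le\frac12$, and negative for $z>\frac12$. So \eqref{eq:nondeg} holds with $\zeta=\frac1{16}$. Condition 2) fails because $D'(-b)/D(-b)=2/(1+b)<2=D'(0)/D(0)$.

\section{Proof of Theorem~\ref{thm:hot}}
We first prove a lemma that is also used in Appendix~\ref{app:logit}. It shows that an ISP can gain only if its average side revenue per subscriber exceeds the marginal side revenue of some ISP.

\begin{lemma}\label{lem:pure}
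Let $x$ be a pure equilibrium of a regular market with positive margins. Let $g\ge0$ be such that, for every $j$, the right derivative of $R_j(x-\delta e_j)$ at $\delta=0$ exists and is at least $g$ times that of $n_j(x-\delta e_j)$. Then
\[
\pi_i\le\pi_i^0+R_i(x)-g\,n_i(x)\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
All payoffs are positive, so all shares lie in $(0,1)$. Let $j$ maximize $x_j-x_j^0$. A small fee cut by $j$ is unprofitable, so $(x_j+g)h_j(x)\le1$. Since $j$ is weaker at $x$ than at $x^0$, we have $h_j(x)\ge1/x_j^0$. Thus $x_j+g\le x_j^0$, and by the choice of $j$ we get $x+g\one\le x^0$. For every $i$, it follows that
\[
(x_i+g)\,n_i(x)=(x_i+g)\,n_i(x+g\one)\le(x_i+g)\,n_i(x_i+g,x_{-i}^0)\le\pi_i^0.
\]
The last step holds because $x_i^0$ is a best response in the benchmark. Adding $R_i(x)-gn_i(x)$ to both sides completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hot}]
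Let $\clip{y}=\min(1,\max(0,y))$, and let $z_i=(t_j+x_j-x_i)/T$, where $j$ is the rival of $i$. Then $n_i=\clip{z_i}$ and
\begin{equation}\label{eq:hot}
\tau_{ik}=\kappa_{ad,k}\min_{d\in\{\Delta,\qp\}}d\,\clip{z_i-\kappa_{u,k}d/T}.
\end{equation}
Also, $x_i^0=Tn_i^0$ and $\pi_i^0=T(n_i^0)^2$.

\textbf{Part 1:} All side-payments are positive and $z_1+z_2=1$, so all the arguments of $\clip{\cdot}$ in \eqref{eq:hot} lie in $(0,1)$. The right derivative of $\tau_{ik}$ in $z_i$ is then at least $\kappa_{ad,k}\Delta$, so Lemma~\ref{lem:pure} applies with $g=A$. Taking $d=\Delta$ in \eqref{eq:hot} gives $R_i\le An_i-\Lambda$. The claim follows.

\textbf{Part 2:} At $x=x^0-A\one$ we have $z_i=n_i^0$. The hypothesis $\kappa_{u,k}(\qp+\Delta)\le x_i^0$ makes both arguments in \eqref{eq:hot} positive, and it is equivalent to
\[
\Delta(x_i^0-\kappa_{u,k}\Delta)\le\qp(x_i^0-\kappa_{u,k}\qp).
\]
So the minimum is attained at $d=\Delta$. Hence $R_i=An_i^0-\Lambda$, and ISP $i$ earns $\pi_i^0-\Lambda$. The CPs gain $A$ in revenue and pay $A-2\Lambda$.

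Consider a deviation of ISP $i$ to a margin $x_i'\ge0$, and let $z$ be the new value of $z_i$. Then $x_i'+A=T(2n_i^0-z)$, so
\[
(x_i'+A)z=\pi_i^0-T(z-n_i^0)^2.
\]
Let $b=\max_k\kappa_{u,k}\Delta$. The hypotheses give $b\le x_i^0/2$ and $\Lambda\le Ab/T\le\pi_i^0/4$. There are three cases.
\begin{itemize}
\item If $z\ge b/T$, the payoff is at most $(x_i'+A)z-\Lambda\le\pi_i^0-\Lambda$.
\item If $0\le z<b/T$, then $z<n_i^0/2$. The payoff is at most $(x_i'+A)z\le\frac34\pi_i^0\le\pi_i^0-\Lambda$.
\item If $z<0$, the payoff is zero.
\end{itemize}
No deviation is profitable.

\textbf{Part 3:} Here $x_i^0=t$ and $\pi^0=t/2$. The margin $t/2$ secures a share of at least $1/4$, so $\pi_i\ge t/8=\pi^0/4$.

Now let there be one CP, with $\kappa_u\qp=t$. By \eqref{eq:hot}, $R_i=0$ if $x_i\ge x_j$, and $R_i\ge A(x_j-x_i)/(2t)$ if $0\le x_j-x_i\le t$. Consider a symmetric equilibrium with payoff $\pi$, mean margin $\xi$, and largest margin $\bar x$. By Theorem~\ref{thm:all}, $\bar x\le t$. Since $R^0=0$, Theorem~\ref{thm:main} gives $\pi\le t/2$.

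The margin $0$ earns at least $A\xi/(2t)$, so $\xi\le t^2/A$. At the margin $\bar x$ an ISP collects no side-payment, and $z_i\in[0,\frac12]$. Therefore
\[
\pi=\frac{\bar x(t+\xi-\bar x)}{2t}\le\frac{(t+\xi)^2}{8t}\le\frac{\pi^0}{4}\Big(1+\frac tA\Big)^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:logit}}\label{app:logit}
\begin{proof}
Here $n_i(x)=e^{v_i-x_i}/\sum_je^{v_j-x_j}$. For a free quality $q$, abbreviate $a=a_k(\theta,q)$ and $\gamma=1-e^{-b_k(\theta,q)}\in(0,1)$. By \eqref{eq:tau}, $R_i(x)=R(n_i(x))$, where
\[
R(n)=\sum_k\min_{q\in\{0,\qf\}}\phi_{kq}(n),\qquad
\phi_{kq}(n)=\E\,\frac{a(1-\gamma)n}{1-\gamma n},\qquad
\phi_{kq}'(n)=\E\,\frac{a(1-\gamma)}{(1-\gamma n)^2}.
\]
Each one-sided derivative of $R$ equals $\sum_k\phi'_{kq_k}$ for some qualities $q_k$.

Fix the margins of the rivals of ISP $i$. Its margin is a decreasing function of its share $n$, namely $x_i=K-\log\frac{n}{1-n}$ for a constant $K$. The first two derivatives of the subscription profit $nx_i$ with respect to $n$ are
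\begin{equation}\label{eq:logitder}
x_i-\frac1{1-n}\qquad\text{and}\qquad-\frac1{n(1-n)^2}.
\end{equation}

\textbf{Part 1:} With $\sigma=(1-\gamma)n/(1-\gamma n)\in(0,1)$, we have
\[
n(1-n)^2\phi_{kq}''(n)=\E\big[2a\gamma\,\sigma(1-\sigma)^2\big]\le\tfrac8{27}\,\E\,a_k(\theta,0).
\]
By \eqref{eq:logitder} and the hypothesis, $nx_i+\sum_k\phi_{kq_k}(n)$ is concave in $n$ for every choice of the $q_k$. The payoff is the minimum of these functions. It is therefore concave in $n$ and quasi-concave in $x_i$, and a pure equilibrium exists.

Since $(1-\gamma)(1-n)<(1-\gamma n)^2$, both one-sided derivatives of $R$ are less than $1/(1-n)$. By \eqref{eq:logitder}, an ISP with $x_i=0$ gains by lowering its share slightly. So all equilibrium margins are positive.

\textbf{Part 2:} Apply Lemma~\ref{lem:pure} with $g$ equal to the smallest right derivative of $R$ at the equilibrium shares. Thus $g=\sum_k\phi'_{kq_k}(n_j)$ for some ISP $j$ and some qualities $q_k$. If $n_i\le2\nu-\nu^2$, then $n_i\le2n_j-n_j^2$, and so
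\[
1-\gamma n_i\ge1-2\gamma n_j+\gamma n_j^2>(1-\gamma n_j)^2.
\]
It follows that $R(n_i)\le\sum_k\phi_{kq_k}(n_i)<gn_i$. Lemma~\ref{lem:pure} gives $\pi_i<\pi_i^0$.

\textbf{Part 3:} For each $k$, the two functions $\phi_{kq}$ are rational, so one of them is the minimum throughout an interval to the right of $0$. Hence $R$ is smooth on some interval $[0,\eta_0]$. There
\[
R(n)=\rho n+\Gamma n^2+O(n^3),\qquad \rho\le R'(n)=\rho+2\Gamma n+O(n^2),
\]
where $\rho=\sum_k\E[a(1-\gamma)]$ and $\Gamma=\sum_k\E[a\gamma(1-\gamma)]>0$ are evaluated at the minimizing qualities. Below we decrease $\eta_0$ as needed.

All margins are interior, because $0<x_i\le x_i^0<X$. The first-order conditions in the two regimes are
\begin{equation}\label{eq:foc}
x_i=\frac1{1-n_i}-R'(n_i),\qquad x_i^0=\frac1{1-n_i^0}.
\end{equation}
Let $\psi(n)=\log n+1/(1-n)$. In each regime, the logarithm of the share of ISP $i$ is $v_i$ minus its margin, up to a constant common to all ISPs. So there is a number $w$ such that
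\[
d_i:=\psi(n_i)-\psi(n_i^0)=R'(n_i)-\rho-w\quad\text{for all }i.
\]
Both vectors of shares sum to one, and $\psi$ is increasing. Hence some $d_i$ is nonnegative and some $d_i$ is nonpositive. This gives $0\le w=O(\eta)$, and
\[
d_i=2\Gamma n_i-w+O(n_i^2)=O(\eta).
\]
Both terms of $\psi$ are increasing, so $|\log(n_i/n_i^0)|\le|d_i|$, and $n_i^0=n_i(1+O(\eta))$. Since $n\psi'(n)=1+O(n)$, the mean value theorem gives
\begin{equation}\label{eq:dn}
n_i-n_i^0=n_id_i(1+O(\eta))=n_i\big[2\Gamma n_i-w+O(\eta(n_i+w))\big].
\end{equation}
Summing over $i$ yields $2\Gamma H-w=O(\eta(H+w))$. Thus $w=2\Gamma H(1+O(\eta))$.

Finally, by \eqref{eq:foc},
\begin{align*}
\pi_i-\pi_i^0&=\frac{n_i}{1-n_i}-\frac{n_i^0}{1-n_i^0}-\big(n_iR'(n_i)-R(n_i)\big)\\
&=(n_i-n_i^0)(1+O(\eta))-\Gamma n_i^2+O(n_i^3).
\end{align*}
Substituting \eqref{eq:dn} and the value of $w$ proves \eqref{eq:hhi}. Summing \eqref{eq:hhi} over $i$ gives $-\Gamma H(1+O(\eta))$. By \eqref{eq:hhi}, every ISP that gains has $n_i\ge(2-O(\eta))H$. If these ISPs have total share $W$, then $H\ge(2-O(\eta))HW$, so $W\le\frac12+O(\eta)$.
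\end{proof}

To see that the factor $2$ is sharp, fix a content market that satisfies the condition of part 1). Let $v_1=\log\lambda$ with $\lambda>2$, let $v_j=0$ for $j>1$, and take any pure equilibrium for each $m$. By Theorem~\ref{thm:all} and \eqref{eq:bench}, all margins lie in $(0,2]$ for large $m$, so $\eta=O(1/m)$. By \eqref{eq:foc}, they all equal $1-\rho+O(1/m)$. Hence $mn_1\to\lambda$, $m\nu\to1$ and $mH\to1$ as $m\to\infty$. By \eqref{eq:hhi}, ISP $1$ gains for all large $m$.

\end{document}
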